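\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\proj}{\mathbb{P}}
\newcommand{\Grass}{\mathbb{G}}
\newcommand{\ug}{\mathbb{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\smin}{\sigma_{\min}}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Sing}{Sing}
\DeclareMathOperator{\rdeg}{rdeg}
\DeclareMathOperator{\kercond}{kercond}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\tr}{tr}

\title[Optimal bounds for the intersection condition number]
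{Optimal tail bounds and a global condition number theorem for linear sections of a projective variety}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $Z\subseteq\proj^{m+s}$ be an irreducible complex projective variety of dimension $m\ge1$, codimension $s\ge1$ and degree $d$. B\"urgisser introduced the condition number $\kappa_Z(L)$ of intersecting $Z$ with a linear subspace $L$ of dimension $s$, proved a local condition number theorem, and asked for a tail bound of order $\e^2$. For uniformly random $L$ we prove
$\Prob\{\kappa_Z(L)\ge\e^{-1}\}\le d\binom{m+1}{2}\binom{s+1}{2}\e^4$.
The exponent is exact for every $Z$, and the constant is the best possible in terms of $m,s,d$. The expectation is at most $\frac43d^{1/4}\sqrt{ms}$, which some $Z$ attain up to an absolute factor. The exponent four persists under Gaussian perturbations of arbitrary equations for $L$.
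We also prove a global condition number theorem. It gives the chordal distance to the Hurwitz variety for every $Z$ and, for smooth $Z$, bounds the distance from both sides by powers of $\kappa_Z(L)$ with optimal exponents. Finally, we bound the volume of tubes around pure-dimensional, possibly singular, subvarieties of complex Grassmannians in terms of the degree, with the optimal constant.
\end{abstract}

\maketitle

\section{Introduction}

Throughout, $Z\subseteq\proj^n$ is an irreducible complex projective variety of dimension $m$ and degree $d$, where $0<m<n$, and $s:=n-m$. A general linear subspace $L$ of dimension $s$ cuts out $d$ points on $Z$. Numerical algebraic geometry stores $Z$ by means of these \emph{witness points}, with $L$ chosen at random~\cite{SW}. It is therefore of interest how sensitive the worst of them is to a perturbation of $L$.

B\"urgisser~\cite{Bu} defined a condition number for this problem and expressed it, at each witness point, as an inverse distance to a local Schubert variety. He left the probabilistic analysis open and proposed to approach it through tubes around the Hurwitz variety. We extend his condition number theorem to a global one and prove the tube bound he asked for. Our main results, Theorems~\ref{th:tail} and~\ref{th:optimal}, then show that the true tail is much smaller than the one obtained from tubes, and determine it.

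\subsection{Intersection condition numbers}\label{se:recall}

We recall the setting of~\cite{Bu}. Let $\Grass:=\Grass(s,\proj^n)$, of dimension $N:=m(s+1)$, and write $\widehat L\subseteq\C^{n+1}$ for the cone over $L\in\Grass$. Points $z\in\proj^n$ are represented by unit vectors, and $T_z\proj^n=z^\perp$. If $L$ meets $Z$ transversally at $z\in\Reg(Z)$, the \emph{intersection condition number} $\kappa_Z(L,z)$ is the operator norm of the derivative of the local solution map $L\mapsto z$. At all other points of $Z\cap L$ it is $\infty$. Put
$$\kappa_Z(L):=\sup_{z\in Z\cap L}\kappa_Z(L,z).$$

For $z\in\Reg(Z)$, the \emph{local Schubert variety} $\Sigma_z(Z)$ is the set of $L\ni z$ with $T_zL\cap T_zZ\neq0$. The \emph{Hurwitz variety} $\Sigma(Z)$ is the closure of the union of these sets; the Zariski and Euclidean closures agree. Let $d_g$ be the geodesic distance on $\Grass$. The main theorems of~\cite{Bu} (Theorems 1.4 and 1.6 there) state that, for $z\in\Reg(Z)\cap L$,
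\begin{equation}\label{eq:localCNT}
\kappa_Z(L,z)^{-1}=\sin\alpha=\sin d_g(L,\Sigma_z(Z)),
\end{equation}
where $\alpha$ is the smallest principal angle between $T_zZ$ and $T_zL$.

\subsection{Global distance to ill-posedness}

Equation~\eqref{eq:localCNT} concerns only subspaces through the point $z$. It bounds the distance from $L$ to $\Sigma(Z)$ from above, but not from below. Our first result removes the assumption $z\in L$ and supplies a lower bound.

We use the chordal distance $d_c(L,L'):=(\sum_i\sin^2\theta_i)^{1/2}$, where the $\theta_i$ are the principal angles between $\widehat L$ and $\widehat{L'}$. It satisfies $d_c\le d_g\le\frac\pi2d_c$. For smooth $Z$, let $P_z$ be the orthogonal projection of $\C^{n+1}$ onto $\C z\oplus T_zZ$, and put
$$K:=\max\{\|D_zP(v)\|\mid z\in Z,\ v\in T_zZ,\ \|v\|=1\}.$$
This is the maximal norm of the second fundamental form of $Z$. Here and below, $\|\cdot\|$ is the spectral norm and $\smin$ the smallest singular value.

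\begin{theorem}[Global Condition Number Theorem]\label{th:CNT}
Let $L\in\Grass$, and let $A\in\C^{m\times(n+1)}$ have orthonormal rows and kernel $\widehat L$.
\begin{enumerate}
\item For every $z\in\Reg(Z)$, whether or not $z\in L$,
$$d_c(L,\Sigma_z(Z))^2=\|Az\|^2+\smin(A|_{T_zZ})^2 .$$
The infimum of this over $z\in\Reg(Z)$ is $d_c(L,\Sigma(Z))^2$.
\item If $Z$ is smooth and $\kappa:=\kappa_Z(L)<\infty$, then
$$\frac{1}{2\kappa(1+K\kappa)}\ \le\ d_g(L,\Sigma(Z))\ \le\ \arcsin\frac1\kappa .$$
\end{enumerate}
\end{theorem}

For $z\in L$, the right-hand side in (1) is $\kappa_Z(L,z)^{-2}$. The upper bound in (2) is that of~\cite{Bu}. In Section~\ref{se:examples} we show that the orders $\kappa^{-2}$ and $\kappa^{-1}$ both occur on one quadric surface, that the lower bound is asymptotically attained there, and that smoothness cannot be dropped.

Part (1) is analogous to the distance formula for real polynomial systems in~\cite{CKMW}. For (2) we bound the variation of the condition number along a path, an idea familiar from~\cite{Shub}.

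\subsection{Volume of tubes in Grassmannians}

For $\cX\subseteq\Grass$ and $0<\e\le1$, put
$T(\cX,\e):=\{L\mid d_g(L,\cX)\le\arcsin\e\}$.
Degrees refer to the Pl\"ucker embedding. The \emph{relative degree} of a hypersurface is $\rdeg\cX:=\deg\cX/\deg\Grass$.

In~\cite[\S1.6]{Bu} it is asked whether the relative volume of $T(\Sigma(Z),\e)$ is at most $\e^2$ times a polynomial in $n$ and the degree of $\Sigma(Z)$. The tube inequalities of Heintze and Karcher~\cite{HK} and Gray~\cite{Gray} need smoothness, which $\Sigma(Z)$ lacks in general. We show that the singularities do no harm, in any codimension.

\begin{theorem}\label{th:tube}
Let $\cX\subseteq\Grass$ be a nonempty closed algebraic subset of pure codimension $c\ge1$. For all $\theta>0$,
$$\frac{\vol\{L\mid d_g(L,\cX)\le\theta\}}{\vol\Grass}\ \le\ \binom Nc\frac{\deg\cX}{\deg\Grass}\,\theta^{2c}.$$
If $c=1$, then moreover $\vol T(\cX,\e)/\vol\Grass\le N\rdeg\cX\cdot\e^2$ for $0<\e\le1$. In both inequalities, the quotient of the two sides tends to $1$ as the radius tends to $0$.
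\end{theorem}

Sturmfels~\cite{St} proved that $\Sigma(Z)$ is an irreducible hypersurface if $d\ge2$. If in addition $\Sing(Z)$ has codimension at least two in $Z$, he found $\rdeg\Sigma(Z)=2d+2g-2$, with $g$ the sectional genus. So the question has the following answer.

\begin{corollary}\label{cor:hurwitz}
If $d\ge2$ and $0<\e\le1$, then
$$\frac{\vol T(\Sigma(Z),\e)}{\vol\Grass}\le m(s+1)\rdeg\Sigma(Z)\cdot\e^2,$$
and the constant cannot be lowered for any such $Z$.
\end{corollary}

For singular subvarieties of projective space, tube bounds with larger constants are due to Beltr\'an and Pardo~\cite{BP} and to B\"urgisser, Cucker and Lotz~\cite{BCL}. The latter also localize to balls, which we do not. For real varieties see~\cite{Lotz,BL}. Our proof combines the Jacobian comparison of~\cite{HK} with the fact that almost no point has a singular nearest point in $\cX$. A related Lusin property for singular varieties of bounded mean curvature in Euclidean space was proved by Santilli~\cite{Sa}.

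\subsection{Probabilistic analysis}

By Corollary~\ref{cor:hurwitz}, bounding the tail of $\kappa_Z$ by the volume of $T(\Sigma(Z),\e)$ gives the order $\e^2$ and no better. A direct argument gives more. Define
$$F(t):=1-(1-t)^{ms}\sum_{k\ge0}\binom mk\binom sk t^k,\qquad
C:=\binom{m+1}2\binom{s+1}2 .$$

\begin{theorem}\label{th:tail}
Let $L\in\Grass$ be uniformly distributed and $0<\e\le1$.
\begin{enumerate}
\item The expected number of $z\in Z\cap L$ with $\kappa_Z(L,z)\ge\e^{-1}$ equals $d\,F(\e^2)$.
\item We have
$$F(\e^2)\ \le\ \Prob\{\kappa_Z(L)\ge\e^{-1}\}\ \le\ d\,F(\e^2)\ \le\ d\,C\e^4 .$$
Moreover, $\E\,\kappa_Z^a\le\frac4{4-a}(dC)^{a/4}$ for $0<a<4$, and $\E\,\kappa_Z^4=\infty$.
\item If $d\ge2$, then
$\displaystyle\lim_{\e\to0}\e^{-4}\Prob\{\kappa_Z(L)\ge\e^{-1}\}=\tfrac12dC$.
\end{enumerate}
\end{theorem}

No assumption is made on the singularities of $Z$, and the degree of $\Sigma(Z)$, which can be quadratic in $d$, does not enter. The factor $\frac12$ appears because on a nonlinear variety, badly conditioned points typically come in pairs. The convergence in (3) is not uniform in $Z$, and the bounds in (2) are optimal in the following sense.

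\begin{theorem}\label{th:optimal}
Fix $m,s,d\ge1$. With $L$ uniformly distributed, and suprema taken over all smooth irreducible $Z\subseteq\proj^{m+s}$ of dimension $m$ and degree $d$, we have
$$\lim_{\e\to0}\ \e^{-4}\sup_Z\Prob\{\kappa_Z(L)\ge\e^{-1}\}=dC$$
and
$$\tfrac1{200}\,d^{1/4}\sqrt{ms}\ \le\ \sup_Z\E\,\kappa_Z\ \le\ \tfrac43\,d^{1/4}\sqrt{ms}.$$
\end{theorem}

The starting point is the double fibration method of Shub and Smale~\cite{SS}; see also Howard~\cite{Ho}. The closest earlier work known to us is by Lairez~\cite[Thm.~8]{La}. He showed that, at a random intersection point of randomly rotated varieties, the law of the tangent spaces does not depend on the varieties. This contains the fact that the expectation in Theorem~\ref{th:tail}(1) depends only on $m,s,d,\e$. He applied it to the mean square of a related condition number at one random zero.

The function $F$ turns out to be the distribution function of the smallest eigenvalue in a Jacobi ensemble. Closed formulas for such functions are known, see~\cite[Prop.~6.3]{Wi}; we include a short derivation of the one we need.

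\subsection{Smoothed analysis}

Suppose that $L$ is given as the kernel of a full rank matrix $A\in\C^{m\times(n+1)}$. The \emph{kernel intersection condition number} $\kercond_Z(A,z)$ is $\|A\|$ times the norm of the derivative of the solution map $A\mapsto z$, where perturbations of $A$ are measured in the Frobenius norm. It is $\infty$ at singular or nontransversal points. Let $\kercond_Z(A)$ be its supremum over $Z\cap L$. By~\cite[Thm.~1.3]{Bu}, $\kappa_Z(L)\le\kercond_Z(A)$. A \emph{standard Gaussian} vector or matrix has independent entries with density $\pi^{-1}e^{-|x|^2}$ on $\C$.

\begin{theorem}\label{th:smoothed}
Let $A_0\in\C^{m\times(n+1)}$ be arbitrary, $\sigma>0$, and $A=A_0+\sigma G$ with $G$ standard Gaussian. For all $t>0$,
$$\Prob\{\kercond_Z(A)\ge t\}\ \le\ 2d\,(m+1)^2\,\frac{\E\|A\|^4}{\sigma^4t^4}.$$
\end{theorem}

As $\E\|G\|^4=O(n^2)$, it follows that
$$\E\kercond_Z(A)=O\big(d^{1/4}\sqrt m\,(\sqrt n+\|A_0\|/\sigma)\big),$$
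with an absolute implied constant. The proof uses the random vector device of Sankar, Spielman and Teng~\cite{SST}. Noncentered Gaussian matrices weighted by the squared determinant were used in a similar way by B\"urgisser and Cucker~\cite{BC}.

\section{Preliminaries}

\subsection{Grassmann manifolds}\label{se:grass}

We use the metric of~\cite{Bu}: a tangent vector at $L$ is a linear map $\widehat L\to\widehat L^\perp$, measured in the Frobenius norm. Let $\Pi_L$ denote the orthogonal projection onto $\widehat L$. Along a path of unit speed, the derivative of $\Pi_L$ has spectral norm at most $1$.

The Pl\"ucker embedding is isometric~\cite[Lemma~4.1]{Bu}. Hence an algebraic subset $\cX\subseteq\Grass$ of pure dimension $k$ has volume
\begin{equation}\label{eq:wirtinger}
\vol\cX=\deg\cX\cdot\pi^k/k! .
\end{equation}
As a compact symmetric space, $\Grass$ has nonnegative sectional curvature. It is K\"ahler--Einstein, and its first Chern class is $n+1$ times the hyperplane class. So it has the same Ricci curvature as $\proj^n$, namely $2(n+1)$.

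\subsection{Condition numbers in terms of matrices}

Let $z\in\Reg(Z)$ and $Az=0$, and put $M:=A|_{T_zZ}\colon T_zZ\to\C^m$. The map $M$ is invertible exactly when $A$ has full rank and $L=\proj(\ker A)$ meets $Z$ transversally at $z$. In this case, differentiating $Az=0$ gives
\begin{equation}\label{eq:derivative}
\dot z=-M^{-1}\dot Az,\qquad\text{hence}\qquad\kercond_Z(A,z)=\|A\|\,\|M^{-1}\| .
\end{equation}

Put $p:=\min\{m,s\}$ and $q:=\max\{m,s\}$, and let $\theta_1\le\dots\le\theta_p$ be the principal angles between $T_zZ$ and $T_zL$. Suppose that $A$ has orthonormal rows. For $v\in T_zZ$, the number $\|Av\|$ is the distance from $v$ to $T_zL$. So the singular values of $M$ are the $\sin\theta_i$ together with $m-p$ ones, and \eqref{eq:localCNT} reads
\begin{equation}\label{eq:smin}
\kappa_Z(L,z)^{-1}=\sin\theta_1=\smin(M).
\end{equation}

\subsection{An integral formula}

Let $A$ be random with a density $\varphi$. Almost surely, $\proj(\ker A)$ meets $Z$ transversally in $d$ smooth points. Choose one of them uniformly, call it $z$, and let $\mu$ be the law of $(A,z)$. The following is standard.

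\begin{lemma}\label{le:coarea}
For measurable $f\ge0$,
$$\int f\dd\mu=\frac1d\int_{\Reg(Z)}\int_{\{A\mid Az=0\}}f(A,z)\,\big|\det(A|_{T_zZ})\big|^2\varphi(A)\dd A\dd z .$$
\end{lemma}

\begin{proof}
Pairs with singular $M$ contribute to neither side. The other pairs are covered by countably many graphs of local solution maps, so we may assume that $f$ is supported on one graph. The fibers of the solution map are open subsets of the spaces $\{A\mid Az=0\}$. By~\eqref{eq:derivative}, its real normal Jacobian is $|\det M|^{-2}$. Now apply the coarea formula.
\end{proof}

\section{Proof of the Global Condition Number Theorem}

\subsection{The two distance estimates}

\begin{proof}[Proof of Theorem~\ref{th:CNT}]
(1) For any $L'\in\Grass$ we have $d_c(L,L')=\|A\Pi_{L'}\|_F$. Moreover, $L'\in\Sigma_z(Z)$ if and only if $\widehat{L'}$ contains $z$ and a unit vector $v\in T_zZ$. As $z\perp v$, we then have
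$$d_c(L,L')^2\ge\|Az\|^2+\|Av\|^2 .$$
Conversely, given $v$, choose a subspace $W\subseteq\widehat L\cap\{z,v\}^\perp$ of dimension $s-1$. Equality holds for $\widehat{L'}=\C z\oplus\C v\oplus W$. Minimizing over $v$ proves the formula. The last assertion holds because the union of the $\Sigma_z(Z)$ is dense in $\Sigma(Z)$.

(2) The upper bound follows from~\eqref{eq:localCNT}. Since $Z$ is smooth and compact, the union of the $\Sigma_z(Z)$ is closed and thus equals $\Sigma(Z)$. Over its complement, the intersection points form a covering with $d$ sheets.

Let $\delta:=d_g(L,\Sigma(Z))>0$, and let $L_t$, $0\le t\le\delta$, be a unit speed geodesic from $L$ to $\Sigma(Z)$. For $t<\delta$, the points $z_1(t),\dots,z_d(t)$ of $Z\cap L_t$ move smoothly. Put $u_i(t):=\kappa_Z(L_t,z_i(t))^{-1}$. By the definition of the condition number, $\|\dot z_i\|\le1/u_i$.

By~\eqref{eq:smin}, $u_i$ is the $m$th largest singular value of $(I-\Pi_{L_t})P_{z_i(t)}$. Singular values are $1$-Lipschitz for the spectral norm. Hence $u_i$ is locally Lipschitz, and almost everywhere
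$$|\dot u_i|\le1+K\|\dot z_i\|\le1+K/u_i .$$
Thus $\Phi\circ u_i$ is $1$-Lipschitz, where $\Phi(u):=\int_0^u\frac{x}{K+x}\dd x$.

We claim that $\inf_{t<\delta}u_i(t)=0$ for some $i$. Otherwise all $z_i(t)$ have bounded speed and converge to transversal points of $Z\cap L_\delta$. These limits are distinct, by the uniqueness in the implicit function theorem. By B\'ezout's inequality~\cite[Ex.~8.4.2]{Fu}, $Z\cap L_\delta$ has at most $d$ irreducible components. So it consists of these $d$ transversal points, contradicting $L_\delta\in\Sigma(Z)$.

For an index $i$ as in the claim we obtain
$$\delta\ge\Phi(u_i(0))\ge\Phi(\kappa^{-1})\ge\frac{\kappa^{-2}}{2(K+\kappa^{-1})}=\frac1{2\kappa(1+K\kappa)}.\qedhere$$
\end{proof}

\subsection{Sharpness}\label{se:examples}

Let $Z=\{z^Tz=0\}\subseteq\proj^3$. Here $I-P_z$ is the projection onto $\C\bar z$, so $K=1$. For $0\le\phi_1\le\phi_2<\pi/4$, let $L$ be spanned by
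$$b_1=(\cos\phi_1,i\sin\phi_1,0,0),\qquad b_2=(0,0,\cos\phi_2,i\sin\phi_2),$$
and put $q_j:=b_j^Tb_j=\cos2\phi_j$. The intersection points $z$, and unit vectors $v\in T_zL$, are
$$z=\frac{\sqrt{q_2}\,b_1\pm i\sqrt{q_1}\,b_2}{\sqrt{q_1+q_2}},\qquad
v=\frac{\sqrt{q_1}\,b_1\mp i\sqrt{q_2}\,b_2}{\sqrt{q_1+q_2}}.$$
Hence $\kappa^{-1}=|z^Tv|=\sqrt{q_1q_2}$.

The second singular value of $\Pi_L^T\Pi_L$ equals $q_2$. As a function on $\Grass$, this singular value is $2$-Lipschitz and vanishes on $\Sigma(Z)$. On the other hand, increasing $\phi_2$ to $\pi/4$ leads into $\Sigma(Z)$. Therefore
$$\tfrac12q_2\le d_g(L,\Sigma(Z))\le\tfrac12\arcsin q_2 .$$
Let $q_2\to0$. For $q_1=1$ the distance is asymptotic to $1/(2\kappa^2)$, and for $q_1=q_2$ it is asymptotic to $1/(2\kappa)$.

To see that smoothness is needed, let $Z\subseteq\proj^3$ be a quadric cone with its vertex at the origin of an affine chart. Take a line $L$ meeting $Z$ transversally in two finite points, and consider its dilates $\lambda L$ for $\lambda\to0$. The Euclidean angles of intersection are constant, so $\kappa_Z(\lambda L)$ stays bounded. The limit line passes through the vertex. It therefore lies in a tangent plane of $Z$ and belongs to $\Sigma(Z)$. So $d_g(\lambda L,\Sigma(Z))\to0$.

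\section{Proofs of the probabilistic estimates}

\subsection{The law of the principal angles}

Let $A$ be standard Gaussian, so that $L=\proj(\ker A)$ is uniform in $\Grass$. For $z\in\Reg(Z)$, choose orthonormal bases $e_1,\dots,e_m$ of $T_zZ$ and $f_1,\dots,f_s$ of its orthogonal complement in $z^\perp$, measurably in $z$. In the basis $(z,e_i,f_j)$, a matrix with $Az=0$ has the form $[\,0\ \ M\ \ R\,]$.

By Lemma~\ref{le:coarea}, the variables $z,M,R$ are independent under $\mu$. The point $z$ is uniform in $Z$, and $R\in\C^{m\times s}$ is standard Gaussian. The matrix $M$ has density $|\det M|^2/m!$ with respect to the standard Gaussian measure.

The space $T_zL$ is the graph of $X:=-M^{-1}R\colon\C^s\to\C^m$, whose singular values are the $\cot\theta_i$. Put $x_i:=\sin^2\theta_i$. Then $x_1=\kappa_Z(L,z)^{-2}$.

\begin{proposition}\label{pr:law}
Under $\mu$, the law of $X$ is invariant under $\ug(m)\times\ug(s)$. The density of $x$ on $0<x_1<\dots<x_p<1$ is proportional to
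$$w(x):=\prod_{i<j}(x_i-x_j)^2\prod_ix_i(1-x_i)^{q-p},$$
and $\mu\{x_1\le t\}=F(t)$ for $0\le t\le1$.
\end{proposition}

\begin{proof}
Substitute $R=-MX$, with Jacobian $|\det M|^{2s}$. The density of $X$ is then proportional to
$$\int|\det M|^{2s+2}e^{-\tr M(I+XX^*)M^*}\dd M=\mathrm{const}\cdot\det(I+XX^*)^{-(n+1)},$$
as one sees on replacing $M$ by $M(I+XX^*)^{-1/2}$. This shows the invariance.

On the squared singular values $y_i$, Lebesgue measure on $\C^{m\times s}$ induces a density proportional to $\prod_{i<j}(y_i-y_j)^2\prod_iy_i^{q-p}$; see~\cite[Chap.~3]{Fo}. We substitute $y_i=(1-x_i)/x_i$. The exponent of $x_i$ becomes $(n+1)-2(p-1)-(q-p)-2=1$, which gives $w$.

To integrate $w$ over $\{x_1>t\}$, substitute
$$x_i=t+(1-t)x_i'=x_i'(1+ty_i'),\qquad y_i':=(1-x_i')/x_i' .$$
This produces $1-t$ with the exponent $p(p-1)+p(q-p)+p=ms$. Hence
$$\mu\{x_1>t\}=(1-t)^{ms}\,\E_\mu\det(I+tXX^*).$$
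By the Cauchy--Binet formula, the coefficient of $t^k$ in $\det(I+tXX^*)$ is the sum of the $|\det X_{IJ}|^2$ over all $k\times k$ submatrices. By Cramer's rule, $\det X_{IJ}=\pm\det M'/\det M$, where $M'$ arises from $M$ on replacing the columns in $I$ by the columns of $R$ in $J$. The denominator cancels the weight in the density of $M$. So $\E_\mu|\det X_{IJ}|^2$ is $1/m!$ times the mean squared determinant of a standard Gaussian $m\times m$ matrix, that is, $1$. There are $\binom mk\binom sk$ such submatrices, and the formula follows.
\end{proof}

\begin{lemma}\label{le:F}
For $0\le t\le1$ we have $Ct^2(1-t)^{ms-1}\le F(t)\le Ct^2$.
\end{lemma}

\begin{proof}
Put $a_k:=\binom mk\binom sk$, so that $(k+1)^2a_{k+1}=(m-k)(s-k)a_k$. The coefficient of $t^k$ in $F'(t)/(1-t)^{ms-1}$ is
$$(ms+k)a_k-(k+1)a_{k+1}=(m+1)(s+1)\frac{k}{k+1}\,a_k .$$
Consequently,
$$F'(t)=2Ct\,(1-t)^{ms-1}\sum_{j\ge0}\frac{2}{(j+1)(j+2)}\binom{m-1}j\binom{s-1}jt^j .$$
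The sum is at least $1$. Since $\binom aj\binom bj\le\binom{ab}j$, it is at most $(1+t)^{(m-1)(s-1)}\le(1+t)^{ms-1}$. So $2Ct(1-t)^{ms-1}\le F'(t)\le2Ct$. Integrate, using $F(0)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tail}(1) and (2)]
Let $n_t(L)$ be the number of $z\in Z\cap L$ with $\kappa_Z(L,z)^{-2}\le t$. Proposition~\ref{pr:law} gives $\E\,n_t=dF(t)$, which is (1). As $n_t\le d$ almost surely,
$$\E\,n_t/d\le\Prob\{n_t\ge1\}\le\E\,n_t .$$
With Lemma~\ref{le:F}, this gives the tail bounds. Finally,
$$\E\,\kappa_Z^a\le\int_0^\infty a\tau^{a-1}\min\{1,dC\tau^{-4}\}\dd\tau=\frac4{4-a}(dC)^{a/4}$$
for $0<a<4$, while the lower tail bound shows that $\E\,\kappa_Z^4=\infty$.
\end{proof}

\subsection{Asymptotics of the tail}

Consider
$$\cR:=\{(L,z)\mid z\in\Reg(Z),\ L\in\Sigma_z(Z)\}.$$
This is a bundle over $\Reg(Z)$ whose fiber is a Schubert variety, so it is irreducible. The next lemma says that the tail is governed by the general points of $\cR$.

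\begin{lemma}\label{le:limit}
Let $\cR^\circ\subseteq\cR$ be nonempty and Zariski open, let $h(t,L)\in[0,1]$ be measurable, and let $h_0\in\R$. Suppose that $h(t,L_t)\to h_0$ as $t\to0$ whenever $(L_0,z)\in\cR^\circ$, $0<\xi<1$, and the subspaces $L_t\ni z$ satisfy $L_t\to L_0$ and $\kappa_Z(L_t,z)^{-2}=\xi t$. Then
$$\lim_{t\to0}t^{-2}\,\E\big(n_t(L)\,h(t,L)\big)=h_0\,dC .$$
\end{lemma}

\begin{proof}
For $z\in\Reg(Z)$ and $\theta\in\R^p$, put
$$W(\theta):=\spann\big(\{\cos\theta_i\,e_i+\sin\theta_i\,f_i\mid i\le p\}\cup\{f_j\mid j>p\}\big).$$
By Proposition~\ref{pr:law}, the law of $(L,z)$ under $\mu$ is obtained as follows. Choose independently $z\in Z$ and $u\in\ug(m)\times\ug(s)$, both uniform, and $x$ with density $c_0w$. Then set $T_zL=uW(\theta)$.

Write $w=x_1\tilde w$ with a polynomial $\tilde w$, and substitute $x_1=\xi t$. Then $t^{-2}\E(n_th)$ equals
$$d\,c_0\,\E_{z,u}\int_0^1\int_{\xi t<x_2<\dots<x_p<1}\xi\,\tilde w(\xi t,x_2,\dots,x_p)\,h(t,L_t)\dd x_2\cdots\dd x_p\dd\xi,$$
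where $L_t$ is the subspace with the parameters $z,u,\xi t,x_2,\dots,x_p$. (For $p=1$ there is no inner integral.) As $t\to0$, it converges to the subspace $L_0$ with $T_zL_0=uW(0,\theta_2,\dots,\theta_p)$.

For almost all $z$, the $L\in\Sigma_z(Z)$ with $(L,z)\notin\cR^\circ$ form a proper algebraic subset of $\Sigma_z(Z)$. The map $(u,\theta_2,\dots,\theta_p)\mapsto L_0$ is real analytic on a connected manifold. It is onto $\Sigma_z(Z)$ by the CS decomposition. The preimage of a proper algebraic subset is therefore a null set.

So $h(t,L_t)\to h_0$ almost everywhere. By dominated convergence, the limit exists and is $h_0$ times the limit for $h=1$. The latter is $\lim_{t\to0}dF(t)/t^2=dC$.
\end{proof}

\begin{lemma}\label{le:generic}
Let $d\ge2$. There is a nonempty Zariski open $\cR^\circ\subseteq\cR$ such that, for $(L,z)\in\cR^\circ$, the scheme $Z\cap L$ is finite, lies in $\Reg(Z)$, has length two at $z$, and is reduced elsewhere.
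\end{lemma}

\begin{proof}
The property is constructible, so it suffices to show that it holds on a dense set. Consider the irreducible variety of triples $(L,z,\Lambda)$, where $(L,z)\in\cR$ and $\Lambda\supseteq L$ is a linear space of dimension $s+1$. By Bertini's theorem, a general $\Lambda$ is transversal to $\Reg(Z)$. It cuts out an irreducible curve $\Gamma$ of degree $d$ having finitely many points in $\Sing(Z)$. The fiber over such a $\Lambda$ consists of the points $z\in\Gamma\cap\Reg(Z)$, together with the hyperplanes $L$ of $\Lambda$ tangent to $\Gamma$ at $z$. It is nonempty and irreducible, and it suffices to verify the property at its general point.

The curve $\Gamma$ is not a line. So a local parametrization of $\Gamma$ and its first two derivatives are independent at a general point, and a general tangent hyperplane has contact of order exactly two.

By biduality~\cite[Chap.~1]{GKZ}, the contact locus of a general tangent hyperplane is a linear space. Being contained in $\Gamma$, it is a single point. In particular, the dual variety of $\Gamma$ is a hypersurface. It is not a hyperplane, since $\Gamma$ is not a point. Hence a general tangent hyperplane avoids any given finite set, such as $\Gamma\cap\Sing(Z)$.
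\end{proof}

\begin{lemma}\label{le:fold}
Let $(L_0,z_0)\in\cR^\circ$ as in Lemma~\ref{le:generic}. For $L$ near $L_0$, the intersection $Z\cap L$ has two points $z_+,z_-$ near $z_0$, counted with multiplicity. If $L\to L_0$ and $z_+\ne z_-$, then $\kappa_Z(L,z_+)/\kappa_Z(L,z_-)\to1$.
\end{lemma}

\begin{proof}
Parametrize $Z$ near $z_0$ by a holomorphic map $\zeta(\omega)\in\C^{n+1}$, with $\omega$ near $0\in\C^m$. Choose $A_L$, holomorphic in $L$, with kernel $\widehat L$. Put $\psi_L(\omega):=A_L\zeta(\omega)$ and $J:=\det D_\omega\psi_L$. At a zero of $\psi_L$, we have
$$\prod_i\sin\theta_i=\frac{|\det(A_L|_{T_zZ})|}{\sqrt{\det A_LA_L^*}},$$
which is $|J|$ times a positive continuous function of $(L,\omega)$.

As $Z\cap L_0$ has length two at $z_0$, the space $T_{z_0}Z\cap T_{z_0}L_0$ has dimension one. So $\theta_2,\dots,\theta_p$ are positive at $(L_0,z_0)$. Hence $\kappa_Z(L,z)^{-1}$ is also $|J|$ times a function that is continuous and positive near $(L_0,z_0)$.

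The derivative of $\psi_{L_0}$ at $0$ has rank $m-1$. We may therefore use $m-1$ components of $\psi_L$, together with one coordinate $\tau$ of $\omega$, as local coordinates. On the curve where these components vanish, the remaining component is a function $g_L(\tau)$, and $J$ is a unit times $g_L'(\tau)$. The function $g_{L_0}$ has a double zero. By Weierstrass preparation, $g_L$ is a unit times $(\tau-\tau_+)(\tau-\tau_-)$. So the values of $J$ at $z_\pm$ are $\pm(\tau_+-\tau_-)$ times the values of one unit at two points that both tend to $(L_0,z_0)$. Their quotient tends to $-1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tail}(3)]
Put $h(t,L):=1/\max\{1,n_t(L)\}$, so that $\E(n_th)=\Prob\{n_t\ge1\}$. Let $\cR^\circ$ be as in Lemma~\ref{le:generic}, and let $L_t\to L_0$ be as in Lemma~\ref{le:limit}.

The point $z$ is a simple point of $Z\cap L_t$. By Lemma~\ref{le:fold}, there is a second point $z_t'$ near it, and $\kappa_Z(L_t,z_t')^{-2}=\xi t(1+o(1))$. This is at most $t$ for small $t$, because $\xi<1$. All other points of $Z\cap L_t$ converge to transversal points of $Z\cap L_0$, so their condition numbers stay bounded. Thus $n_t(L_t)=2$ for small $t$, and Lemma~\ref{le:limit} applies with $h_0=\frac12$.
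\end{proof}

\subsection{Optimality}

\begin{proof}[Proof of Theorem~\ref{th:optimal}]
The upper bounds follow from Theorem~\ref{th:tail}(2) and $C\le(ms)^2$.

Fix a subspace $V\subseteq\C^{n+1}$ of dimension $m+2$. For distinct hyperplanes $H_1,\dots,H_d$ of $\proj(V)$, put $\kappa_0(L):=\max_i\kappa_{H_i}(L)$. Choose smooth hypersurfaces $Z_j\subseteq\proj(V)$ of degree $d$ whose equations converge to that of $\bigcup_iH_i$. They are irreducible, since $m\ge1$.

For almost every $L$, the intersection $L\cap\proj(V)$ is a line meeting $\bigcup_iH_i$ in $d$ distinct points, and then $\kappa_{Z_j}(L)\to\kappa_0(L)$. The law of $\kappa_0$ has no atoms, by Proposition~\ref{pr:law}. By Fatou's lemma, it therefore suffices to prove the lower bounds for $\kappa_0$.

\emph{The tail.} Let $h(t,L)$ be the inverse of the number of $i$ with $\kappa_{H_i}(L)^{-2}\le t$, and $h=1$ if there is none. Apply Lemma~\ref{le:limit} to $Z=H_i$. For $\cR^\circ$ take the pairs in which $L$ is transversal to all $H_j$ with $j\neq i$. Such pairs exist: let $L\cap\proj(V)$ be a line contained in $H_i$ and in no other $H_j$. The hypothesis of the lemma holds with $h_0=1$. Summing over $i$ gives $t^{-2}\Prob\{\kappa_0^{-2}\le t\}\to dC$.

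\emph{The expectation.} Fix $L$ such that $V'':=\widehat L\cap V$ has dimension two, and let $V'$ be the orthogonal complement of $V''$ in $V$. Let $A$ have orthonormal rows and kernel $\widehat L$. Then $B:=A|_{V'}$ is invertible.

For a standard Gaussian vector $\nu=\nu'+\nu''\in V'\oplus V''$, put $H:=\proj(V\cap\nu^\perp)$. The tangent space of $H$ at the point $H\cap L$ consists of the vectors
$$v'-\langle v',\nu'\rangle\,\nu''/\|\nu''\|^2,\qquad v'\in V',$$
and $A$ maps such a vector to $Bv'$. With $b:=\|(B^{-1})^*\nu'\|$, equation~\eqref{eq:smin} gives
$$b/\|\nu''\|\ \le\ \kappa_H(L)\ \le\ \|B^{-1}\|+b/\|\nu''\| .$$
Here $b$ and $\nu''$ are independent, $\E\,b\ge\frac{\sqrt\pi}2\|B^{-1}\|$, and $\E\|\nu''\|^{-1}=\frac{\sqrt\pi}2$. Hence $\E_\nu\kappa_H(L)\le3\,\E\,b$.

Now define $H_1,\dots,H_d$ by independent copies $\nu_1,\dots,\nu_d$ of $\nu$. The variable $\|\nu''\|^2$ has density $ye^{-y}$, so it is at most $d^{-1/2}$ with probability at least $1/(2ed)$. Thus $\min_i\|\nu_i''\|\le d^{-1/4}$ with probability at least $1-e^{-1/(2e)}>\frac16$. The minimizing index is independent of the $\nu_i'$. Therefore
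$$\E_{\nu_1,\dots,\nu_d}\kappa_0(L)\ \ge\ \tfrac16d^{1/4}\,\E\,b\ \ge\ \tfrac1{18}d^{1/4}\,\E_\nu\kappa_H(L).$$
Finally, Theorem~\ref{th:tail}(2), Lemma~\ref{le:F} and $C\ge(ms)^2/4$ give, for every $H$,
$$\E_L\kappa_H(L)\ge\sqrt{ms}\,F\Big(\frac1{ms}\Big)\ge\frac{\sqrt{ms}}{4e}.$$
Since $72e<200$, averaging over $L$ shows that $\E_L\kappa_0>d^{1/4}\sqrt{ms}/200$ for some choice of distinct hyperplanes.
\end{proof}

\subsection{Gaussian perturbations}

\begin{proof}[Proof of Theorem~\ref{th:smoothed}]
By scale invariance we may assume $\sigma=1$. Let $\mu$ be the law of $(A,z)$ from Lemma~\ref{le:coarea}, and put $\beta:=\E\|A\|^4$. Looking at one row of $A$ shows $\beta\ge(n+1)(n+2)\ge12$. We first prove that, for each unit vector $g\in\C^m$ and all $\tau>0$,
\begin{equation}\label{eq:onevector}
\mu\{\|A\|\,\|M^{-1}g\|\ge\tau\}\le\beta\tau^{-4}.
\end{equation}

After a unitary change of the rows, $g$ is the first basis vector. Condition on $z$ and on the rows $2,\dots,m$ of $A$. Choose a unit vector $v\in T_zZ$ annihilated by these rows. Then $Av=\xi g$ with $\xi\in\C$, and $\|M^{-1}g\|=1/|\xi|$. Also, $|\det M|$ is $|\xi|$ times a function of the conditioned data.

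Condition further on $A':=A(I-vv^*)$. By Lemma~\ref{le:coarea}, the conditional density of $\xi$ is, for some $a\in\C$,
$$\frac{|\xi|^2e^{-|\xi-a|^2}}{\pi(1+|a|^2)}\le\frac{|\xi|^2}\pi .$$
So $|\xi|\le r$ has conditional probability at most $r^4/2$.

From $AA^*=A'A'^*+|\xi|^2gg^*$ we get $\|A'\|^2\le\|A\|^2\le\|A'\|^2+|\xi|^2$. For $\tau>1$, the event in~\eqref{eq:onevector} thus implies $|\xi|^2\le\|A'\|^2/(\tau^2-1)$. Its probability is therefore at most $\beta/(2(\tau^2-1)^2)$. If $\tau^4\ge12$, then $2(\tau^2-1)^2\ge\tau^4$, and \eqref{eq:onevector} follows. If $\tau^4<12$, it is trivial.

Now let $g$ be uniform on the unit sphere and independent of $(A,z)$. Given $M$, there is a unit vector $g_0$ with $\|M^{-1}g\|\ge\|M^{-1}\|\,|\langle g,g_0\rangle|$ for all $g$. For $\eta:=2/(m+1)$, the event $|\langle g,g_0\rangle|^2\ge\eta$ has probability $(1-\eta)^{m-1}\ge e^{-2}$; for $m=1$ it is certain. By \eqref{eq:derivative} and \eqref{eq:onevector},
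$$e^{-2}\,\mu\{\kercond_Z(A,z)\ge t\}\le\frac{\beta}{\eta^2t^4}=\frac{(m+1)^2\beta}{4t^4}.$$
The probability in the theorem is at most $d\,\mu\{\kercond_Z(A,z)\ge t\}$, and $e^2/4<2$.
\end{proof}

\section{Bounding the volume of tubes by the degree}

Let $\cX\subseteq\Grass$ be as in Theorem~\ref{th:tube}. We first dispose of its singular points.

\begin{lemma}\label{le:nearest}
The $L\in\Grass$ that have a nearest point of $\cX$ in $\Sing(\cX)$ form a null set.
\end{lemma}

\begin{proof}
For $x\in\cX$, let $C_x\subseteq T_x\Grass$ be the tangent cone. It is the set of limits of $\lambda_j(x_j-x)$ in a chart, where $\lambda_j>0$ and $x_j\in\cX$ tends to $x$. It is a complex algebraic cone of pure dimension $N-c$; see~\cite[\S8]{Ch}. So its hermitian orthogonal complement $C_x^\perp$ has complex dimension at most $c$.

Suppose that $x$ is a nearest point to $L$, and write $L=\exp_xv$ with $\|v\|=d_g(L,x)$. For small $\eta>0$, the point $x$ is also nearest to $\exp_x(\eta v)$. The squared distance from $\exp_x(\eta v)$ is smooth near $x$, with gradient $-2\eta v$ at $x$. Hence $\operatorname{Re}\langle v,v'\rangle\le0$ for all $v'\in C_x$. As $C_x$ is stable under complex scalars, $v\in C_x^\perp$.

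The set in question thus lies in the image under $\exp$ of
$$\{(x,v)\mid x\in\Sing(\cX),\ v\in C_x^\perp\}.$$
Embed $\Grass$ in the space of hermitian matrices by $L\mapsto\Pi_L$. Then the displayed set is first-order definable, hence semialgebraic. Its real dimension is at most $2(N-c-1)+2c<2N$. So its image under a smooth map to $\Grass$ is a null set.
\end{proof}

For $x\in\Reg(\cX)$ and a unit normal vector $v$ at $x$, let $J(\rho)$ be the Jacobian of $(x,v,\rho)\mapsto\exp_x(\rho v)$. Then $J(\rho)\sim\rho^{2c-1}$ as $\rho\to0$. Let $\rho_f(x,v)$ be the first focal distance.

\begin{lemma}\label{le:jacobian}
For $0<\rho<\rho_f(x,v)$ we have $J(\rho)\le\rho^{2c-1}e^{-(n+1)\rho^2/3}$.
\end{lemma}

\begin{proof}
Put $\gamma(r):=\exp_x(rv)$, and let $S_v$ be the shape operator. The index form is
$$\mathcal I(W):=-\langle S_vW(0),W(0)\rangle+\int_0^\rho\big(\|W'\|^2-\langle R(W,\dot\gamma)\dot\gamma,W\rangle\big)\dd r .$$
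We use the index lemma in the following form (see~\cite{HK} or~\cite[Chap.~III]{Sak}). Let $W_1,\dots,W_{2N-1}$ be vector fields along $\gamma$, orthogonal to $\dot\gamma$, with $W_i(0)\in T_x\cX$ and with $W_i(\rho)$ orthonormal. Then $(\log J)'(\rho)\le\sum_i\mathcal I(W_i)$. Indeed, equality holds for the Jacobi fields of $\cX$ with these end values, and before the first focal point these minimize $\mathcal I$.

Take a parallel orthonormal frame $E_i$ of $\dot\gamma^\perp$ whose first $2N-2c$ members start tangent to $\cX$. Put $W_i:=E_i$ for these, and $W_i:=(r/\rho)E_i$ for the other $2c-1$. A complex submanifold of a K\"ahler manifold is minimal, so $\tr S_v=0$. The sectional curvatures are nonnegative, and $r^2/\rho^2\le1$. Therefore
$$(\log J)'(\rho)\le\frac{2c-1}\rho-\int_0^\rho\frac{r^2}{\rho^2}\operatorname{Ric}(\dot\gamma,\dot\gamma)\dd r=\frac{2c-1}\rho-\frac{2(n+1)}3\rho .$$
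Integration gives the assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tube}]
By Lemma~\ref{le:nearest}, almost every $L$ with $d_g(L,\cX)\le\theta$ is joined to $\cX$ by a shortest geodesic that starts at a regular point. This geodesic starts in a normal direction and has no focal point before its end. So $L=\exp_x(\rho v)$ with $\rho\le\min\{\theta,\rho_f(x,v)\}$.

The unit sphere of the normal space has volume $2c\,\pi^c/c!$. By the area formula and Lemma~\ref{le:jacobian},
$$\vol\{L\mid d_g(L,\cX)\le\theta\}\le\vol\cX\cdot\frac{\pi^c}{c!}\int_0^\theta2c\,\rho^{2c-1}e^{-(n+1)\rho^2/3}\dd\rho .$$
By~\eqref{eq:wirtinger}, the factor in front of the integral equals $\binom Nc\frac{\deg\cX}{\deg\Grass}\vol\Grass$. The integral is at most $\theta^{2c}$, which proves the first bound.

Let $c=1$ and $\theta=\arcsin\e$. As $n\ge2$, the integral is at most $1-e^{-\theta^2}$. This is at most $\sin^2\theta=\e^2$, because $\cos\theta\le e^{-\theta^2/2}$ on $[0,\pi/2]$. The second bound follows.

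For the last assertion, let $U$ be open and relatively compact in $\Reg(\cX)$. For small $\theta$, the exponential map embeds the normal disk bundle of radius $\theta$ over $U$ into the tube. The image has volume $(1+o(1))\vol U\cdot\pi^c\theta^{2c}/c!$. Now let $U$ exhaust $\Reg(\cX)$.
\end{proof}

\end{document}
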